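\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\emp}{\operatorname{emp}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\PL}{\mathcal{PL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bB}{\mathbf{B}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\bd}{\mathbf{d}}
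\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bbeta}{\bm{\beta}}\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bphi}{\bm{\varphi}}\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\hb}{\hat{\bm{\beta}}_n}

\title{Replica symmetric asymptotics of regularized Cox regression with
standard Gaussian designs: a convex duality approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Massa and Coolen used the replica method to predict the behaviour of the
Regularized Maximum Partial Likelihood Estimator (RMPLE) when the numbers of
covariates and subjects grow proportionally. We give a short proof of their
prediction. It covers covariates with law $\mathcal N(\bm 0,\bm I_p/p)$, any
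finite convex separable regularizer, signals whose entries converge in
distribution and in second moment, and continuous event times that depend on
the covariates through one linear predictor. If the Replica Symmetric (RS)
equations have a solution, it is unique. It then gives the limits of the
optimal objective, of the estimated cumulative hazard, and of the empirical
laws of the coefficients, linear predictors and local field. A solution exists
for every coercive regularizer, the Lasso included. If there is none, the
estimator does not exist or is unbounded. The proof draws one sample from the
RS solution and checks, by Gordon's inequality and Cauchy--Schwarz, that the
primal and dual optimizers must resemble it. For the elastic net we deduce that
the order parameters can be estimated from the data, up to one sign, provided
the signal amplitude $\hat w$ of the local field is not zero.
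\end{abstract}

\section{Introduction}

Regression on censored event times is most often done with Cox's partial
likelihood \cite{Cox}. Its classical theory \cite{AG} keeps the number $p$ of
covariates fixed while the sample size $n$ grows. When $p$ is proportional to
$n$ the estimator is biased, and it may fail to exist unless a penalty is
added. This regime has been studied mainly with the replica method
\cite{CBPP,MMC}.

Massa and Coolen \cite{MC} treat a general convex separable penalty. Their main
result describes the RMPLE by six scalars and one function, which solve the RS
equations. The derivation is heuristic: it continues the number of replicas to
zero, exchanges limits, and postulates replica symmetry. Our findings are as
follows.

\paragraph{A proof of the replica symmetric prediction}
Theorem \ref{thm:main} proves the prediction under the two assumptions of
\cite{MC}:
\begin{itemize}
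\item[A1] the penalty is $\sum_k r(\beta_k)$, with $r:\R\to\R$ convex;
\item[A2] the covariates $\bX_i\sim\mathcal N(\bm 0,\bm I_p/p)$ are
independent, and $\zeta_n:=p/n\to\zeta\in(0,\infty)$.
\end{itemize}
The data generating process, which includes that of \cite{MC}, is specified in
A3 below. We need neither smoothness nor strong convexity of $r$, and the risk
sets may empty out at the end of the study. The theorem also shows that the RS
solution is unique, and that it exists when $r$ is coercive.

We know of no earlier complete proof. The two closest works use the Convex
Gaussian Min-max Theorem (CGMT) \cite{TOH}. Zhang, Zhou and Ye \cite{ZZY} study
the unpenalized Cox estimator for $\zeta<1$, and assume that the risk set
averages at a certain proximal point converge. Massa \cite{Massa} treats a ridge
penalized model whose hazard has finitely many parameters, and leaves the Cox
model open. The general theorem of \cite{TAH}, stated for linear models, allows
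non-separable losses. It assumes, however, that their Moreau envelopes converge
and that the limiting scalar problem has a unique minimizer. The recent results
of \cite{ZLTL} cover the Lasso, but need a loss that is a sum of one term per
subject.

\paragraph{What makes the proof short}
The usual CGMT argument derives the limiting equations. It restricts the
variables to compact sets, exchanges minima and maxima in an auxiliary problem,
reduces that problem to a random function of a few scalars, and proves
convergence of its saddle point. For the Cox model this function would also
depend on an unknown hazard.

We omit all of these steps and \emph{verify} a solution instead. Gordon's
inequality replaces the graph of the design matrix and its orthogonal
complement by two explicit cones. On each cone the RS equations turn the
tangent functional of the objective into a sum of two Cauchy--Schwarz deficits.
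The partial likelihood then has to be expanded around only one vector, whose
entries are independent. Uniqueness of the RS solution follows from the limit
theorem. Existence is a separate, deterministic argument.

Several ideas are borrowed. Lemma \ref{lem:gordon} is a form of Gordon's escape
argument \cite{G85,G88}. Applying his inequality to both a convex problem and
its dual is due to Stojnic \cite{Stojnic} and underlies the CGMT. Miolane and
Montanari \cite{MM} obtained the empirical law of the Lasso by excluding near
minimizers that are far from the prediction in Wasserstein distance. Solving
such fixed point equations through a convex problem in a Hilbert space is the
method of \cite{MRSY,CMW,BK}, which we adapt to the partial likelihood.

\paragraph{Consistency of the observable order parameters}
For the elastic net, \cite{MC} also proposes estimators of the order parameters
that use only the data. Corollary \ref{cor:obs} proves their consistency, up to
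one sign and provided $\hat w\neq0$. For losses that are sums over subjects,
results of this kind are due to Bellec \cite{Bellec}.

\section{Background on the Cox model and notation}

Subject $i$ has an observed time $T_i$ and an event indicator
$\Delta_i\in\{0,1\}$. The design matrix $\bX$ has rows $\bX_i'$. Scalar
functions act on vectors componentwise. We write $\av{\ba}$ for the mean of the
entries of $\ba$, and $\av{\ba,\bb}$ for the mean of the products $a_ib_i$. The
norm $\|\ba\|:=\av{\ba,\ba}^{1/2}$ is normalized, while $\|\ba\|_2$ is
Euclidean. For a random variable, $\|x\|^2:=\E x^2$. The empirical law of the
tuples $(a_i,b_i,\dots)$ is $\emp(\ba,\bb,\dots)$. Convergence in the
Wasserstein distance $W_2$ means weak convergence together with convergence of
second moments.

\paragraph{The data generating process}
\begin{itemize}
\item[A3] The signal is $\bbeta_0=\theta_0\bB$, with $\theta_0>0$ fixed and
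$\bB\in\R^p$ deterministic. We have $\|\bB\|=1$, and $\emp(\bB)$ converges in
$W_2$ to the law of a variable $B$. Subjects are independent. Given $\bX_i$, the
pair $(\Delta_i,T_i)$ is drawn from a fixed kernel evaluated at
$Z_{0,i}:=\bX_i'\bB\sim\mathcal N(0,1)$. The law of $T_i$ has no atoms, and
$\mu:=\Prob(\Delta_i=1)>0$.
\end{itemize}
Proportional hazards are not required. The estimator depends on the times only
through their order. We therefore replace $T$ by $F_T(T)$, where $F_T$ is its
distribution function, so that \emph{$T$ is uniform on $[0,1]$}. Cumulative
hazards in the original time are recovered by composition with $F_T$.

\paragraph{The estimator}
An RMPLE $\hb$ is any minimizer of
$\PL_n(\bbeta):=n\ell_n(\bX\bbeta)+\sum_kr(\beta_k)$, where
\begin{equation}\label{eq:loss}
\ell_n(\bx):=\frac1n\sum_{i=1}^n\Delta_i\Big\{\log\Big(\frac1n
\sum_{j:\,T_j\ge T_i}e^{x_j}\Big)-x_i\Big\}.
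\end{equation}
The estimated cumulative hazard and the residuals are
\begin{equation}\label{eq:NA}
\hat\Lambda_n(t):=\sum_{i:\,T_i\le t}
\frac{\Delta_i}{\sum_{j:\,T_j\ge T_i}e^{\bX_j'\hb}},\qquad
\hat\bu:=\hat\Lambda_n(\bT)e^{\bX\hb}-\bD .
\end{equation}
The vector $\hat\bu$ is the gradient of $n\ell_n$ at $\bX\hb$. Optimality thus
reads $\hat\bs:=-\bX'\hat\bu\in\partial r(\hb)$.

\section{Typical behaviour of the RMPLE}

Let $(\Delta,T,Z_0)$ describe a generic subject. Let $Q,Z$ be standard Gaussian
variables, independent of each other and of $(B,\Delta,T,Z_0)$. For a square
integrable function $x$ of $(\Delta,T,Z_0,Q)$, set
\[
S_x(t):=\E[\one_{T\ge t}\,e^x],\qquad
\Lambda_x(t):=\E\Big[\frac{\Delta\one_{T\le t}}{S_x(T)}\Big],\qquad
\cL(x):=\E[\Delta(\log S_x(T)-x)].
\]
By Jensen and Cauchy--Schwarz,
\begin{equation}\label{eq:jensen}
\log(1-t)-\|x\|(1-t)^{-1/2}\le\log S_x(t)\le\log\E e^x .
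\end{equation}
So $\cL(x)\in(-\infty,\infty]$ is well defined, and it is finite if
$\E e^x<\infty$.

The order parameters are $w,\hat w\in\R$ and $v,\hat v,\tau,\hat\tau>0$,
together with a function $\Lambda:[0,1)\to[0,\infty)$. Let
$g(x,\lambda,\Delta):=\lambda e^x-\Delta x$. For convex $h$, let
$\mathcal M_h(x,\tau)$ and $\prox_h(x,\tau)$ be the minimum and the minimizer
of $h(y)+(y-x)^2/2\tau$ over $y$. Define
\begin{equation}\label{eq:fields}
\begin{aligned}
\omega&:=wZ_0+vQ,&\quad \xi&:=\prox_{g(\cdot,\Lambda(T),\Delta)}(\omega,\tau),&
\quad u&:=(\omega-\xi)/\tau=\Lambda(T)e^\xi-\Delta,\\
\psi&:=\hat wB+\hat vZ,&\varphi&:=\prox_r(\psi,\hat\tau),&
s&:=(\psi-\varphi)/\hat\tau\in\partial r(\varphi).
\end{aligned}
\end{equation}
The \emph{RS equations} are $\Lambda=\Lambda_\xi$ and
\begin{align}
\E[B\varphi]&=w,&\E[Z\varphi]&=\hat v\tau/\hat\tau,&
\E\varphi^2&=w^2+v^2,\label{eq:rs1}\\
\E[Z_0u]&=\zeta(w-\hat w)/\hat\tau,&\E[Qu]&=\zeta v/\hat\tau,&
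\E u^2&=\zeta\hat v^2/\hat\tau^2.\label{eq:rs2}
\end{align}
Substituting $u=(\omega-\xi)/\tau$ gives the system in Appendix B of \cite{MC}.
(The fifth equation, $v(1-\zeta\tau/\hat\tau)=\E[Q\xi]$, is misprinted in
Section 4 of that paper.) The free energy of a solution is
\begin{equation}\label{eq:F}
F:=\cL(\xi)+\zeta\,\E r(\varphi).
\end{equation}
It is finite. Indeed $\xi\le\omega+\tau$, the function $r$ has an affine
minorant, and $r(\varphi)\le r(0)+\psi^2/2\hat\tau$.

\begin{theorem}\label{thm:main}
Assume A1--A3. In (i) and (ii), suppose that the RS equations have a solution.
\begin{itemize}
\item[(i)] $n^{-1}\inf\PL_n\to F$ in probability. If $r$ is bounded below, the
convergence also holds in mean.
\item[(ii)] An RMPLE exists with probability tending to one. For any measurable
choice of it, let $\bpsi_n:=\hb-\hat\tau\bX'\hat\bu$ be the local field. Then,
in $W_2$ and in probability,
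\begin{align*}
\emp(\bB,\hb,\bpsi_n)&\to\law(B,\varphi,\psi),\\
\emp(\bD,\bT,\bZ_0,\bX\hb,\hat\bu)&\to\law(\Delta,T,Z_0,\xi,u).
\end{align*}
Moreover $\sup_{t\le a}|\hat\Lambda_n(t)-\Lambda(t)|\to0$ in probability for
each $a<1$.
\item[(iii)] The RS equations have at most one solution. They have one if $r$
is coercive, that is, if $r(x)\to\infty$ as $|x|\to\infty$. If they have none,
then for every $R$ the probability that an RMPLE with $\|\hb\|\le R$ exists
tends to zero.
\end{itemize}
\end{theorem}

Parts (i) and (ii) are proved in Appendices \ref{app:main} and \ref{app:dist},
and part (iii) in Appendix \ref{app:rs}.

\subsection{Interpretation}

The RS equations give
$\E(\psi-\varphi)^2=(w-\hat w)^2+v^2+\hat v^2(1-2\tau/\hat\tau)$, and Fubini's
theorem gives $\E[\Lambda(T)e^\xi]=\mu$. Hence \eqref{eq:F} equals
\begin{multline*}
-\frac{\zeta}{2\hat\tau}\Big((w-\hat w)^2+v^2+\hat v^2(1-\tau/\hat\tau)\Big)
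+\zeta\,\E\mathcal M_r(\psi,\hat\tau)\\
+\E\mathcal M_{g(\cdot,\Lambda(T),\Delta)}(\omega,\tau)
+\E[\Delta(\log S_\xi(T)-1)].
\end{multline*}
This is the replica free energy of \cite{MC}, with the last term in place of
the additive term left unspecified there.

By (ii), the overlap $\av{\bB,\hb}$ tends to $w$, and the norm of the part of
$\hb$ orthogonal to $\bB$ tends to $v$. So the mean squared error per component
tends to $(w-\theta_0)^2+v^2$. Empirical averages of bounded continuous test
functions, which may have $\hat\Lambda_n(T_i)$ as a further argument, converge
in probability and therefore in mean.

\subsection{Application: cross validation}

By (ii), $\emp(\bD,\bT,\bX\hb+\tau\hat\bu)$ tends to $\law(\Delta,T,\omega)$.
This is also the limiting law of the outcome and linear predictor of a new
subject. The corrected training predictors $\bX\hb+\tau\hat\bu$ can therefore
stand in for a test set, as proposed in \cite{MC}.

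\section{Inferring the RS order parameters from the data}

Let $r(x)=\alpha|x|+\eta x^2/2$, with $\alpha,\eta\ge0$ not both zero. Let
$k_n$ be the fraction of non-zero entries of $\hb$, and put $\bc:=\hat\bu+\bD$.
Following \cite{MC}, define $\tau_n$ as the positive root of
\begin{equation}\label{eq:taun}
\zeta(k_n-\eta\tau_n)=\av{\tau_n\bc/(1+\tau_n\bc)},
\end{equation}
and set
\[
\hat\tau_n:=\frac{\tau_n}{k_n-\eta\tau_n},\qquad
\hat v_n:=\frac{\hat\tau_n\|\hat\bu\|}{\sqrt\zeta},\qquad
N_n:=\|\bX\hb+\tau_n\hat\bu\|^2 .
\]
Here $\hat v_n$ is the sample form of the last RS equation. (The sample formula
printed in \cite{MC} has $\ddot g$ where that equation has $\dot g^2$.)

\begin{corollary}\label{cor:obs}
Assume A2--A3 and take this $r$. With probability tending to one,
\eqref{eq:taun} has a unique positive root. In probability,
$(\tau_n,\hat\tau_n,\hat v_n,N_n)\to(\tau,\hat\tau,\hat v,w^2+v^2)$ and
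\[
\|\hb-\hat\tau_n\bX'\hat\bu\|^2-\hat v_n^2\to\hat w^2,\qquad
N_n+\frac{\hat\tau_n}{2\zeta\tau_n}
\big(\|\bX\hb\|^2-\tau_n^2\|\hat\bu\|^2-N_n\big)\to w\hat w .
\]
If $\hat w\ne0$, these limits determine all six parameters up to the common
sign of $(w,\hat w)$.
\end{corollary}

\begin{proof}
Since $\hb=\prox_r(\bpsi_n,\hat\tau)$, an entry of $\hb$ is non-zero exactly
when that of $|\bpsi_n|$ exceeds $\alpha\hat\tau$. The variable $\psi$ has no
atoms, so $k_n\to k:=\Prob(|\psi|>\alpha\hat\tau)$. Put $c:=u+\Delta$. Gaussian
integration by parts in the middle equations of \eqref{eq:rs1} and
\eqref{eq:rs2} gives
\[
\tau/\hat\tau=k-\eta\tau,\qquad \zeta\tau/\hat\tau=\E[\tau c/(1+\tau c)].
\]
Thus $\tau$ is the root of $t\mapsto\zeta(k-\eta t)-\E[tc/(1+tc)]$. This
function is continuous and strictly decreasing. So is its sample version, once
an event has been observed, and the latter converges pointwise by Theorem
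\ref{thm:main}. Hence $\tau_n\to\tau$. The other limits follow from Theorem
\ref{thm:main}(ii) and from
\[
\E\xi^2=w^2+v^2+\tau^2\E u^2-2\zeta(\tau/\hat\tau)(w^2+v^2-w\hat w),
\]
which is obtained by squaring $\xi=\omega-\tau u$ and using \eqref{eq:rs2}.
\end{proof}

The sign cannot be identified under A3 alone. Reversing $\bbeta_0$ and
reflecting the kernel leaves the law of the data unchanged.

\section{Conclusion}

Under A1--A3, the RS equations of \cite{MC} describe the RMPLE whenever it
stays bounded, and this is always so for a coercive regularizer. We have not
studied the convergence of the COX-AMP iteration, which \cite{MC} examines
numerically. Our results concern the minimizer, however it is computed. Tied
event times and correlated or non-Gaussian covariates are not covered.

\begin{thebibliography}{99}\small
\bibitem{Cox} D. R. Cox. Regression models and life-tables.
\emph{J. R. Stat. Soc. B} 34:187--220, 1972.
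\bibitem{AG} P. K. Andersen and R. D. Gill. Cox's regression model for counting
processes: a large sample study. \emph{Ann. Statist.} 10:1100--1120, 1982.
\bibitem{CBPP} A. C. C. Coolen, J. E. Barrett, P. Paga and C. J. Perez-Vicente.
Replica analysis of overfitting in regression models for time-to-event data.
\emph{J. Phys. A} 50:375001, 2017.
\bibitem{MMC} E. Massa, A. Mozeika and A. C. C. Coolen. Replica analysis of
overfitting in regression models for time to event data: the impact of
censoring. \emph{J. Phys. A} 57:125003, 2024.
\bibitem{MC} E. Massa and A. C. C. Coolen. Observable asymptotics of
regularized Cox regression models with standard Gaussian designs: a statistical
mechanics approach. arXiv:2405.13690.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. The Gaussian min-max
theorem in the presence of convexity. arXiv:1408.4837.
\bibitem{ZZY} X. Zhang, H. Zhou and H. Ye. A modern theory for high-dimensional
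Cox regression models. arXiv:2204.01161.
\bibitem{Massa} E. Massa. Proportional asymptotics of piecewise exponential
proportional hazards models. arXiv:2501.18995.
\bibitem{TAH} C. Thrampoulidis, E. Abbasi and B. Hassibi. Precise error
analysis of regularized M-estimators in high dimensions.
\emph{IEEE Trans. Inf. Theory} 64:5592--5628, 2018.
\bibitem{ZLTL} T. Zhang, C. Louart, M. Tiomoko and Z. Liao. An asymptotic
one-sample surrogate for non-Gaussian ERM with general convex regularization.
arXiv:2611.27754.
\bibitem{G85} Y. Gordon. Some inequalities for Gaussian processes and
applications. \emph{Israel J. Math.} 50:265--289, 1985.
\bibitem{G88} Y. Gordon. On Milman's inequality and random subspaces which
escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317:84--106,
1988.
\bibitem{Stojnic} M. Stojnic. A framework to characterize performance of LASSO
algorithms. arXiv:1303.7291.
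\bibitem{MM} L. Miolane and A. Montanari. The distribution of the Lasso:
uniform control over sparse balls and adaptive parameter tuning.
\emph{Ann. Statist.} 49, 2021. arXiv:1811.01212.
\bibitem{MRSY} A. Montanari, F. Ruan, Y. Sohn and J. Yan. The generalization
error of max-margin linear classifiers. arXiv:1911.01544.
\bibitem{CMW} M. Celentano, A. Montanari and Y. Wei. The Lasso with general
Gaussian designs with applications to hypothesis testing.
\emph{Ann. Statist.} 51, 2023.
\bibitem{BK} P. C. Bellec and T. Koriyama. Existence of solutions to the
nonlinear equations characterizing the precise error of M-estimators.
arXiv:2312.13254.
\bibitem{Bellec} P. C. Bellec. Observable adjustments in single-index models
for regularized M-estimators. arXiv:2204.06990.
\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University
Press, 1970.
\bibitem{AE} J.-P. Aubin and I. Ekeland. \emph{Applied Nonlinear Analysis}.
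Wiley, 1984.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Verification of an RS solution}\label{app:main}

Fix a solution, and put $\sigma:=\|u\|=\sqrt\zeta\,\hat v/\hat\tau$ and
$\kappa:=\zeta/\hat\tau$. For $\bb\in\R^p$ let $\bb_\perp:=\bb-\av{\bB,\bb}\bB$.
For $z=(\bb,\bx)$ and $y=(\bh,\bq)$ in $\R^p\times\R^n$, define
\[
[y,z]:=\zeta_n\av{\bh,\bb}+\av{\bq,\bx},\qquad
f(z):=\ell_n(\bx)+\zeta_n\av{r(\bb)},\qquad
f^*(y):=\sup_z\{[y,z]-f(z)\},
\]
and $\|z\|^2:=[z,z]$. The graph $V:=\{(\bb,\bX\bb)\}$ has orthogonal complement
$V^\perp=\{(-\bX'\bq,\bq)\}$. Since $f$ is finite and convex, Fenchel duality
\cite[Section 31]{Rock} gives
\begin{equation}\label{eq:dual}
n^{-1}\inf\PL_n=\inf_Vf=-\inf_{V^\perp}f^* .
\end{equation}

\subsection{From the design matrix to two cones}

Let $\bZ\in\R^p$ and $\bQ\in\R^n$ be standard Gaussian vectors, independent of
each other and of the data. Define
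\begin{align*}
K_P&:=\big\{(\bb,\bx):\ \big\|\av{\bB,\bb}\bZ_0+\|\bb_\perp\|\bQ-\bx\big\|
\le\sqrt{\zeta_n}\av{\bZ,\bb_\perp}\big\},\\
K_D&:=\big\{(\bh,\bq):\ \zeta_n\av{\bB,\bh}+\av{\bZ_0,\bq}=0,\ \
\big\|\sqrt{\zeta_n}\|\bq\|\bZ_\perp-\zeta_n\bh_\perp\big\|\le\av{\bQ,\bq}\big\}.
\end{align*}

\begin{lemma}\label{lem:gordon}
If $A\subset\R^p\times\R^n$ is a closed set determined by $(\bD,\bT,\bZ_0)$,
then
\[
\Prob(A\text{ meets }V)\le2\,\Prob(A\text{ meets }K_P),\qquad
\Prob(A\text{ meets }V^\perp)\le2\,\Prob(A\text{ meets }K_D).
\]
\end{lemma}

\begin{proof}
Gordon's inequality \cite{G85} concerns finite centred Gaussian arrays with
$\E U_{ij}U_{kl}\ge\E\tilde U_{ij}\tilde U_{kl}$, and equality when $i=k$. It
states that $\min_i\max_j(U_{ij}-\lambda_{ij})$ stochastically dominates
$\min_i\max_j(\tilde U_{ij}-\lambda_{ij})$ for any constants $\lambda_{ij}$.

Let a matrix $\bG$, vectors $\bg_1,\bg_2$ and a scalar $\gamma$ have
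independent standard Gaussian entries. Index the rows by pairs $(\ba,\bc)$ in a
compact set $C$, and the columns by Euclidean unit vectors $\be$. Take
\[
U=\be'\bG\ba+\gamma\|\ba\|_2,\qquad
\tilde U=\|\ba\|_2\,\be'\bg_1-\bg_2'\ba,\qquad\lambda=\be'\bc .
\]
The covariances differ by
$(1-\be_1'\be_2)(\|\ba_1\|_2\|\ba_2\|_2-\ba_1'\ba_2)\ge0$, which vanishes
within a row. Passing to the limit along finite nets, we find that
$\min_C\{\|\bG\ba-\bc\|_2+\gamma\|\ba\|_2\}$ dominates
$\min_C\{\|\,\|\ba\|_2\bg_1-\bc\|_2-\bg_2'\ba\}$. The first minimum is
non-positive if $\gamma\le0$ and $\bG\ba=\bc$ somewhere in $C$. Therefore
\[
\Prob\big(\exists(\ba,\bc)\in C:\ \bG\ba=\bc\big)\le
2\,\Prob\big(\exists(\ba,\bc)\in C:\
\big\|\,\|\ba\|_2\bg_1-\bc\big\|_2\le\bg_2'\ba\big).
\]
This extends to increasing unions of compact sets, and so to linear images of
closed sets.

Now $\bX\bb=\av{\bB,\bb}\bZ_0+\bG\bb_\perp/\sqrt p$, where
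$\bG:\bB^\perp\to\R^n$ is standard Gaussian and independent of
$(\bD,\bT,\bZ_0)$. Condition on the latter. For the first claim take
$(\ba,\bc)=(\bb_\perp,\sqrt p\,(\bx-\av{\bB,\bb}\bZ_0))$ and
$(\bg_1,\bg_2)=(\bQ,\bZ_\perp)$. For the second, $\bh=-\bX'\bq$ is equivalent to
the linear constraint in $K_D$ together with $-\bG'\bq=\sqrt p\,\bh_\perp$.
Intersect $A$ with that constraint, and take the matrix $-\bG'$,
$(\ba,\bc)=(\bq,\sqrt p\,\bh_\perp)$ and $(\bg_1,\bg_2)=(\bZ_\perp,\bQ)$.
\end{proof}

\subsection{Sampling the solution}

Apply \eqref{eq:fields} componentwise to $(\bB,\bZ)$ and
$(\bD,\bT,\bZ_0,\bQ)$. This defines
\[
z_\star:=(\bphi,\bxi),\qquad y_\star:=(\bs,\bu).
\]
Let $\cE_n$ be $1/n$ plus the $W_2$ distances of $\emp(\bB,\bZ)$ and
$\emp(\bD,\bT,\bZ_0,\bQ,\bxi,e^{\bxi})$ from the corresponding population laws.
The law of large numbers gives $\cE_n\to0$ in probability. The following rate
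is needed only for convergence in mean.

\begin{lemma}\label{lem:lln}
For each $\epsilon>0$, $\Prob(\cE_n>\epsilon)=O(1/n)$.
\end{lemma}

\begin{proof}
For large $n$ we have $\cE_n\le\epsilon$ as soon as finitely many empirical
averages, of bounded continuous functions and of squares, are close to their
limits. By Chebyshev's inequality it suffices to show that $\xi,e^\xi\in L^4$.
Since $\xi=\omega-\tau u\le\omega+\tau$, we need only $u\in L^4$.

Fubini's theorem and $\Lambda=\Lambda_\xi$ give
\begin{equation}\label{eq:fubini}
\E[u\one_{T\ge t}]=\Lambda(t)S_\xi(t).
\end{equation}
Put $m(t):=\E[u\mid T\ge t]=\Lambda(t)\E[e^{\omega-\tau u}\mid T\ge t]$. By
Jensen, $e^{-8\E[\omega\mid T\ge t]}\le\E e^{-8\omega}/(1-t)$. A second use of
Jensen gives $m(t)\ge c\,\Lambda(t)(1-t)^{1/8}e^{-\tau m(t)}$ with $c>0$. So
where $\Lambda\ge1$ we have $m(t)\ge(1-t)^{1/8}/C$, and almost everywhere on
that set
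\[
\frac{d}{dt}\log\Lambda(t)\le\frac1{\Lambda(t)S_\xi(t)}
=\frac1{(1-t)m(t)}\le C(1-t)^{-9/8}.
\]
Thus $\log\Lambda(T)\le8C(1-T)^{-1/8}$, and the right side lies in $L^4$.
Finally $u\ge-1$, and $u\ge1$ forces $\tau u\le\omega+\log\Lambda(T)$.
\end{proof}

\emph{Until subsection \ref{sub:end} the argument is deterministic.} We fix any
sequence of realizations with $\cE_n\to0$ and with distinct times in $(0,1)$.
Vector errors are measured in $\|\cdot\|$. By \eqref{eq:fields},
\begin{equation}\label{eq:vec}
\bxi=w\bZ_0+v\bQ-\tau\bu,\qquad
\zeta_n\bs_\perp=\sigma\sqrt{\zeta_n}\,\bZ_\perp-\kappa\bphi_\perp+o(1).
\end{equation}
The six equations \eqref{eq:rs1}--\eqref{eq:rs2} become
\begin{equation}\label{eq:six}
\begin{aligned}
\av{\bB,\bphi}&\to w,&\quad\sqrt{\zeta_n}\av{\bZ,\bphi_\perp}&\to\tau\sigma,&
\quad\|\bphi_\perp\|&\to v,\\
\zeta_n\av{\bB,\bs}+\av{\bZ_0,\bu}&\to0,&\av{\bQ,\bu}&\to\kappa v,&
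\|\bu\|&\to\sigma.
\end{aligned}
\end{equation}
Also $\av{r(\bphi)}\to\E r(\varphi)$, because $r(\varphi)$ is a continuous
function of $(B,Z)$ of at most quadratic growth.

\subsection{The role of the six scalar equations}

\begin{lemma}\label{lem:cones}
We have $[y_\star,z_\star]\to0$. Moreover, for any sequences $z\in K_P$ and
$y\in K_D$:
\begin{itemize}
\item[(P)] With $M:=1+\|z\|$, we have $[y_\star,z]\ge-o(M)$. If
$[y_\star,z]=o(M)$, then $z$ is within $o(M)$ of the span of $(\bB,\bZ_0)$ and
$z_\star$.
\item[(D)] With $M:=1+\|y\|$, we have $[y,z_\star]\ge-o(M)$. If
$[y,z_\star]=o(M)$, then $y=cy_\star+o(M)$ for some scalars $c$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\|\be\|\le m$ and $\ba\ne0$, the deficit $m\|\ba\|-\av{\ba,\be}$ is
non-negative. Expanding the square gives
\begin{equation}\label{eq:cs}
\Big\|\be-\frac{m\ba}{\|\ba\|}\Big\|^2\le
\frac{2m}{\|\ba\|}\big(m\|\ba\|-\av{\ba,\be}\big).
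\end{equation}

(P) For any $z$, put $\be:=\av{\bB,\bb}\bZ_0+\|\bb_\perp\|\bQ-\bx$ and
$m:=\sqrt{\zeta_n}\av{\bZ,\bb_\perp}$. Eliminating $\bx$ and using
\eqref{eq:vec}--\eqref{eq:six},
\[
[y_\star,z]=\big\{m\|\bu\|-\av{\bu,\be}\big\}
+\kappa\big\{\|\bphi_\perp\|\|\bb_\perp\|-\av{\bphi_\perp,\bb_\perp}\big\}+o(M).
\]
At $z=z_\star$ we have $\be=\tau\bu+o(1)$ and $m\to\tau\sigma$, so
$[y_\star,z_\star]\to0$. On $K_P$ both braces are non-negative. If they are
$o(M)$, put $c:=\|\bb_\perp\|/v$. Then \eqref{eq:cs} gives
$\bb_\perp=c\bphi_\perp+o(M)$. Hence $m=c\tau\sigma+o(M)$, and \eqref{eq:cs}
gives $\be=c\tau\bu+o(M)$. It follows that
$z=(\av{\bB,\bb}-cw)(\bB,\bZ_0)+cz_\star+o(M)$.

(D) Put $\be:=\sqrt{\zeta_n}\|\bq\|\bZ_\perp-\zeta_n\bh_\perp$ and
$m:=\av{\bQ,\bq}$. Eliminating $\bh$ by means of $\be$ and the linear
constraint,
\[
[y,z_\star]=\big\{m\|\bphi_\perp\|-\av{\bphi_\perp,\be}\big\}
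+\tau\big\{\|\bu\|\|\bq\|-\av{\bu,\bq}\big\}+o(M).
\]
Both braces are again non-negative. If they are $o(M)$, put
$c:=\|\bq\|/\sigma$. We get in turn $\bq=c\bu+o(M)$, $m=c\kappa v+o(M)$ and
$\be=c\kappa\bphi_\perp+o(M)$. Then \eqref{eq:vec} gives
$\bh_\perp=c\bs_\perp+o(M)$, and the linear constraint gives
$\av{\bB,\bh}=c\av{\bB,\bs}+o(M)$.
\end{proof}

\subsection{The role of the functional equation}

The equation $\Lambda=\Lambda_\xi$ makes $\bu$ an approximate gradient of the
partial likelihood at $\bxi$.

\begin{lemma}\label{lem:cox}
There are convex functions $D_n\ge0$ with $D_n(\bm0)=0$ such that, uniformly in
$\bd\in\R^n$,
\begin{align}
\ell_n(\bxi+\bd)&\ge\cL(\xi)+\av{\bu,\bd}+D_n(\bd)-o(1+\|\bd\|),\label{eq:low}\\
\ell_n(\bxi+\bd)&\le\cL(\xi)+\av{\bu,\bd}+\tfrac12\|\bd\|_\infty^2+o(1)
\qquad\text{if }\|\bd\|_\infty\le1.\label{eq:up}
\end{align}
If $\bd=c_1\bZ_0+c_2\bxi+o(1)$ with fixed $(c_1,c_2)\ne(0,0)$, then
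$\liminf D_n(\bd)>0$.
\end{lemma}

\begin{proof}
Choose $a_0<1$ with $\Prob(\Delta=1,T\le a_0)>0$. For $a\in[a_0,1)$, split the
outer sum in \eqref{eq:loss} as $\ell_n^{\le a}+\ell_n^{>a}$, according to
whether $T_i\le a$. Write $o_a$ for any quantity, independent of $\bd$, with
$\lim_{a\to1}\limsup_n|o_a|=0$.

\emph{Late times.} The subjects with $T_i>a$ have risk sets of sizes
$k=1,\dots,N$, where $N/n\to1-a$. By Jensen and Cauchy--Schwarz, the term with
a risk set of size $k$ is at least $\log(k/n)-\|\bx\|\sqrt{n/k}-|x_i|$. Summing,
\[
\ell_n^{>a}(\bx)\ge\int_0^{N/n}\log t\,dt-3\|\bx\|\sqrt{N/n}
\ge-o_a\,(1+\|\bx\|).
\]
If $\bx=\bxi+\bd$ with $\|\bd\|_\infty\le1$, each term is at most
$|\log\av{e^{\bxi}}|+2+|\xi_i|$. In that case $\ell_n^{>a}(\bx)\le o_a$.

\emph{Early times.} Put $S_n(t):=\av{\one_{\bT\ge t}\,e^{\bxi}}$ and
$\Lambda_n(t):=\av{\bD\one_{\bT\le t}/S_n(\bT)}$. Define probability weights
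$\pi_{ij}:=\one_{T_j\ge T_i}e^{\xi_j}/(nS_n(T_i))$, and means
$\bar d_i:=\sum_j\pi_{ij}d_j$. Exchanging the sums over $i$ and $j$ gives the
identity
\[
\ell_n^{\le a}(\bxi+\bd)=\ell_n^{\le a}(\bxi)+\av{\bu^a,\bd}+D^a(\bd),
\]
where
\[
\bu^a:=\Lambda_n(\bT\wedge a)e^{\bxi}-\bD\one_{\bT\le a},\qquad
D^a(\bd):=\frac1n\sum_{i:\,T_i\le a}\Delta_i\log\sum_j\pi_{ij}e^{d_j-\bar d_i}.
\]
Each logarithm is convex in $\bd$. It is non-negative by Jensen, and at most
$\|\bd\|_\infty^2/2$ by Hoeffding's lemma.

The monotone functions $S_n$ converge pointwise, hence uniformly, to the
continuous function $S_\xi$. As $S_\xi(a)>0$, it follows likewise that
$\Lambda_n\to\Lambda_\xi=\Lambda$ uniformly on $[0,a]$. Using \eqref{eq:jensen},
$\ell_n^{\le a}(\bxi)=\cL(\xi)+o_a$. On $\{T>a\}$ we have
$0\le\Lambda(a)e^\xi\le u+\Delta$, so
\[
\limsup_n\|\bu^a-\bu\|^2\le\E[(1+|u|)^2\one_{T>a}].
\]
Hence $\|\bu^a-\bu\|=o_a$. Take $D_n:=D^{a_0}\le D^a$ and let $a\to1$. This
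proves \eqref{eq:low} and \eqref{eq:up}.

\emph{Positivity.} Suppose $D_n(\bd)\to0$ along a subsequence. A positive
fraction of the subjects contribute to $D_n$, so the smallest of their
logarithms tends to zero. Let it have index $i$. It equals
$\log(1+\sum_j\pi_{ij}H(d_j-\bar d_i))$, where $H(x):=e^x-1-x\ge0$. For
$T_j\ge a_0$ we have $\pi_{ij}\ge e^{\xi_j}/(nS_n(0))$, so
\[
\av{\one_{\bT\ge a_0}\,e^{\bxi}\,H(\bd-\bar d_i)}\to0 .
\]
The laws $\emp(\bxi)$ are tight. So for every $\delta>0$, a fraction at least
$1-a_0-o(1)$ of the entries of $\bd$ lie within $\delta$ of $\bar d_i$. But
$c_1Z_0+c_2\xi$ has no atoms, since $\xi$ is strictly increasing in $Q$. The
distribution function of $\emp(\bd)$ therefore converges uniformly to a
continuous one, which is a contradiction.
\end{proof}

\subsection{Near minimizers on the cones}

\begin{proposition}\label{prop:rigid}
If $z\in K_P$ and $f(z)\le F+o(1)$, then $\|z-z_\star\|\to0$ and $f(z)\to F$.
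If $y\in K_D$ and $f^*(y)\le-F+o(1)$, then $\|y-y_\star\|\to0$ and
$f^*(y)\to-F$.
\end{proposition}

\begin{proof}
Let $M:=1+\|z\|$. From \eqref{eq:low}, $\bs\in\partial r(\bphi)$ and
$[y_\star,z_\star]\to0$ we obtain
\begin{equation}\label{eq:P}
f(z)\ge F+[y_\star,z]+D_n(\bx-\bxi)-o(M).
\end{equation}
By Lemma \ref{lem:cones}(P), both $[y_\star,z]$ and $D_n(\bx-\bxi)$ are $o(M)$.
Suppose $\rho:=\|z-z_\star\|\ge\delta>0$ along a subsequence. Then $M=O(\rho)$,
and the same lemma gives
\[
(\delta/\rho)(z-z_\star)=c_1(\bB,\bZ_0)+c_2z_\star+o(1).
\]
The coefficients are bounded, because the Gram determinant of $\bB$ and $\bphi$
tends to $v^2>0$. Along a further subsequence we may take them constant. They
are not both zero, as the left side has norm $\delta$. Its second component
$\bd$ satisfies $D_n(\bd)\le(\delta/\rho)D_n(\bx-\bxi)\to0$ by convexity, which
contradicts Lemma \ref{lem:cox}. So $\rho\to0$ and $M$ is bounded. Now
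\eqref{eq:P} gives $f(z)\to F$.

Next let $M:=1+\|y\|$ and $\delta\in(0,1]$. Test the supremum defining $f^*$ at
the point $(\bphi,\bxi+\delta\operatorname{sign}(\bq-\bu))$. By \eqref{eq:up},
\begin{equation}\label{eq:D}
f^*(y)\ge-F+[y,z_\star]+\delta\av{|\bq-\bu|}-\delta^2/2-o(1).
\end{equation}
Since $[y,z_\star]\ge-o(M)$ and $\delta$ is arbitrary, both $[y,z_\star]$ and
$\av{|\bq-\bu|}$ are $o(M)$. The first fact gives $y=cy_\star+o(M)$, by Lemma
\ref{lem:cones}(D). The second then gives $c=1+o(M)$, because $\E|u|>0$. Thus
$\|y-y_\star\|=o(1+\|y\|)$, which forces $\|y-y_\star\|\to0$. Finally
\eqref{eq:D} gives $f^*(y)\to-F$.
\end{proof}

\subsection{Return to the estimator}\label{sub:end}

Define
\[
W_P(z):=W_2\big(\emp(\bB,\bb),\law(B,\varphi)\big)
+W_2\big(\emp(\bD,\bT,\bZ_0,\bx),\law(\Delta,T,Z_0,\xi)\big).
\]
Define $W_D(y)$ in the same way, with $(\bh,\bq,s,u)$ in place of
$(\bb,\bx,\varphi,\xi)$. These functions are Lipschitz uniformly in $n$, and
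$W_P(z_\star)$, $W_D(y_\star)$ tend to zero with $\cE_n$. The closed sets
\begin{align*}
A_P&:=\{f\le F-\delta\}\cup\{f\le F+\epsilon,\ W_P\ge\delta\},\\
A_D&:=\{f^*\le-F-\delta\}\cup\{f^*\le-F+\epsilon,\ W_D\ge\delta\}
\end{align*}
are determined by $(\bD,\bT,\bZ_0)$. For each $\delta>0$ there is $\epsilon>0$
such that $\cE_n\le\epsilon$ implies $A_P\cap K_P=A_D\cap K_D=\emptyset$.
Otherwise, letting $\epsilon\to0$ would produce a sequence contradicting
Proposition \ref{prop:rigid}. Lemmas \ref{lem:gordon} and \ref{lem:lln} now give
\begin{equation}\label{eq:miss}
\Prob(A_P\text{ meets }V)+\Prob(A_D\text{ meets }V^\perp)=O(1/n).
\end{equation}

By \eqref{eq:dual} and \eqref{eq:miss}, $\Prob(|\inf_Vf-F|>\delta)=O(1/n)$ for
every $\delta>0$. Each subject belongs to its own risk set, so
\[
-\log n+\zeta_n\inf r\le\inf_Vf\le\zeta_nr(0).
\]
Hence the convergence holds in mean when $\inf r>-\infty$. This proves Theorem
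\ref{thm:main}(i).

With probability tending to one, neither event in \eqref{eq:miss} occurs and
$|\inf_Vf-F|<\epsilon$. Then $V\cap\{f\le F+\epsilon\}$ is non-empty and lies in
the bounded set $\{W_P<\delta\}$. So a minimizer $\hat z=(\hb,\bX\hb)$ exists,
and every minimizer has $W_P(\hat z)<\delta$. The point
$\hat y:=(\hat\bs,\hat\bu)$ lies in $V^\perp\cap\partial f(\hat z)$. Thus
$f^*(\hat y)=-f(\hat z)<-F+\epsilon$, and $W_D(\hat y)<\delta$. We have shown
that
\begin{equation}\label{eq:marg}
W_P(\hat z)+W_D(\hat y)\to0\quad\text{in probability.}
\end{equation}

\section{Joint distributions}\label{app:dist}

To prove Theorem \ref{thm:main}(ii) we must join the primal and dual laws in
\eqref{eq:marg}. Second moments already converge, so it suffices to identify
weak limits. Passing to subsequences, we may assume that \eqref{eq:marg} holds
almost surely, and fix a realization.

The laws $\emp(\bB,\hb,\hat\bs)$ are tight. Let $(B,\tilde\varphi,\tilde s)$
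follow a limit point. Then $\tilde s\in\partial r(\tilde\varphi)$, since the
graph of $\partial r$ is closed. That graph is also monotone, so its subsets
$\{\tilde\varphi\le t_1\}$ and $\{\tilde s\le t_2\}$ are nested. Therefore
\[
\Prob(B\le t_0,\tilde\varphi\le t_1,\tilde s\le t_2)
=\min\{\Prob(B\le t_0,\tilde\varphi\le t_1),\ \Prob(B\le t_0,\tilde s\le t_2)\}.
\]
The same formula holds for $(B,\varphi,s)$, and the right sides agree by
\eqref{eq:marg}. So the two laws coincide. Since $\bpsi_n=\hb+\hat\tau\hat\bs$
and $\psi=\varphi+\hat\tau s$, the first limit in (ii) follows.

By Helly's theorem, every subsequence of $\hat\Lambda_n$ has a further one that
converges to a non-decreasing $\tilde\Lambda:[0,1]\to[0,\infty]$ at its
continuity points. As $T$ has no atoms, \eqref{eq:NA} and $W_P(\hat z)\to0$
give the weak convergence
\[
\emp(\bD,\bT,\bZ_0,\bX\hb,\hat\bu)\to
\law(\Delta,T,Z_0,\xi,\tilde\Lambda(T)e^\xi-\Delta).
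\]
Since also $W_D(\hat y)\to0$, the pairs $(T,\tilde\Lambda(T)e^\xi)$ and
$(T,\Lambda(T)e^\xi)$ have the same law. The map
$\lambda\mapsto\E[\arctan(\lambda e^\xi)\mid T]$ is strictly increasing on
$[0,\infty]$, so $\tilde\Lambda=\Lambda$ almost everywhere. The functions
$\hat\Lambda_n$ are monotone and vanish at zero, and $\Lambda$ is continuous.
Hence $\hat\Lambda_n\to\Lambda$ uniformly on each $[0,a]$ with $a<1$. This
completes the proof of (ii).

\section{Solvability of the replica symmetric equations}\label{app:rs}

\subsection{Uniqueness}

By Theorem \ref{thm:main}(ii), any two solutions share $\Lambda$,
$\law(B,\varphi)$ and $\law(\Delta,T,Z_0,\xi,u)$. Then \eqref{eq:rs1}
determines $w$ and $v$. The variable $\xi+\tau u-wZ_0=vQ$ is centred and
independent of $T$. So \eqref{eq:fubini} gives
\[
\tau\Lambda(t)S_\xi(t)=\E[(wZ_0-\xi)\one_{T\ge t}],
\]
which determines $\tau$ for any $t<1$ with $\Lambda(t)>0$. This fixes the joint
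law of $(Z_0,Q,u)$, and \eqref{eq:rs2} determines $\hat\tau$, $\hat v$ and
$\hat w$.

\subsection{A saddle point gives a solution}

Let $\mathcal H_1$ and $\mathcal H_2$ be the spaces of square integrable
functions of $(B,Z)$ and of $(\Delta,T,Z_0,Q)$. On $\mathcal H_2$, the
functional $\cL$ is convex by H\"older's inequality. It is lower semicontinuous
by \eqref{eq:jensen} and Fatou's lemma. Let $\cL^*$ be its convex conjugate. We
need two facts.
\begin{itemize}
\item Where $\cL(x)<\infty$, its derivative in a bounded direction $d$ is
$\E[(\Lambda_x(T)e^x-\Delta)d]$, by bounded convergence and Fubini. So
$\Lambda_x(T)e^x-\Delta$ is the only possible subgradient at $x$. Fubini also
gives $\E[\Lambda_x(T)e^x]=\mu$.
\item $\cL(-kT)\le-\mu\log k$ for all $k>0$. So $\cL^*(0)=\infty$.
\end{itemize}

For $b\in\mathcal H_1$ and $q\in\mathcal H_2$, put $b_\perp:=b-\E[Bb]B$ and
\[
\Psi(b,q):=\E[Bb]\,\E[Z_0q]+\|b_\perp\|\,\E[Qq]-\sqrt\zeta\,\|q\|\,\E[Zb]
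+\zeta\E r(b)-\cL^*(q).
\]
Restrict it to
\[
\mathcal B:=\{b:\E r(b)<\infty,\ \E[Zb]\ge0\},\qquad
\mathcal Q:=\{q:\cL^*(q)<\infty,\ \E[Qq]\ge0\}.
\]
The reflections $Z\to-Z$ and $Q\to-Q$ reverse $\E[Zb]$ and $\E[Qq]$, and
preserve everything else in $\Psi$. In particular both sets are non-empty. On
$\mathcal B\times\mathcal Q$ the function $\Psi$ is convex in $b$ and concave
in $q$. For $b_0:=\operatorname{sign}Z$,
\[
\Psi(b_0,q)\le\cL(Q)+\zeta\E r(b_0)-\sqrt\zeta\,\|q\|\,\E|Z| .
\]
So the superlevel sets of $\Psi(b_0,\cdot)$ are weakly compact. The function
$J(b):=\sup_{\mathcal Q}\Psi(b,\cdot)$, set to $\infty$ off $\mathcal B$, is
convex, lower semicontinuous and finite at $b_0$.

We use the lop-sided minimax theorem \cite[Chapter 6, Section 2]{AE}. It applies
to a real function on a product of convex sets that is convex in $b$, concave
and upper semicontinuous in $q$, and has compact superlevel sets in $q$ for one
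$b$. Its conclusion is $\max_q\inf_b=\inf_b\sup_q$. Here the topology is the
weak one.

\begin{lemma}\label{lem:saddle}
Any minimizer $\varphi$ of $J$ is the variable $\varphi$ of an RS solution.
\end{lemma}

\begin{proof}
The minimax theorem gives $u$ such that $(\varphi,u)$ is a saddle point. By the
reflections, it remains one when the two sign constraints are dropped. We have
$\sigma:=\|u\|>0$, since $\cL^*(0)=\infty$. Put
\[
w:=\E[B\varphi],\qquad v:=\|\varphi_\perp\|,\qquad
\tau:=\sqrt\zeta\,\E[Z\varphi]/\sigma\ge0,\qquad\omega:=wZ_0+vQ .
\]
Optimality in $q$ says that $\xi:=\omega-\tau u\in\partial\cL^*(u)$, that is,
$u\in\partial\cL(\xi)$. With $\Lambda:=\Lambda_\xi$, this gives
\[
u=\Lambda(T)e^{\omega-\tau u}-\Delta .
\]
Given $(\Delta,T)$, this equation determines $u$ as a non-decreasing function
of $\omega$. It is strictly increasing when $\Lambda(T)>0$, which has positive
probability. Hence $\E[Qu]>0$ if $v>0$, and $\E[Qu]=0$ if $v=0$. Put
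$\kappa:=\E[Qu]/v$ in the first case and $\kappa:=0$ in the second. In both
cases, optimality in $b$ says that
\begin{equation}\label{eq:kkt}
\sqrt\zeta\,\sigma Z-\E[Z_0u]B-\kappa\varphi_\perp\in\zeta\,\partial r(\varphi)
\quad\text{almost surely.}
\end{equation}
If $v=0$, then $\varphi=wB$, and \eqref{eq:kkt} confines $Z$ to a bounded
interval given $B$. This is impossible, so $v,\kappa>0$. Define
\[
\hat\tau:=\zeta/\kappa,\qquad\hat v:=\hat\tau\sigma/\sqrt\zeta,\qquad
\hat w:=w-\hat\tau\E[Z_0u]/\zeta .
\]
Then \eqref{eq:kkt} reads $\varphi=\prox_r(\hat wB+\hat vZ,\hat\tau)$. The
proximal map is non-decreasing, and it is onto because $r$ is finite. So
$\E[Z\varphi]>0$ and $\tau>0$. The definitions of the six scalars are exactly
\eqref{eq:rs1}--\eqref{eq:rs2}.
\end{proof}

\subsection{Coercive regularizers}

We show that $J(b)\to\infty$ as $\|b\|\to\infty$. Then $J$ has a minimizer, and
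Lemma \ref{lem:saddle} applies.

Split $\{\Delta=1\}$, in increasing order of $T$, into events $E_1,\dots,E_k$
of probability $\mu/k$. On $E_j$ with $j<k$, Jensen gives
$\log S_x(T)\ge\log(\mu/k)+\E[x\mid E_{j+1}]$. On $E_k$ use \eqref{eq:jensen}.
The conditional means cancel against $\E[\Delta x]$, except for
$\E[x\one_{E_1}]$. This leaves
\[
\cL(x)\ge\log(\mu/k)-1-3\|x\|/\sqrt k .
\]
By Hahn--Banach, a continuous affine function lies between the two sides. Its
slope has norm at most $3/\sqrt k$. So $0$ lies in the closure of
$\{\cL^*<\infty\}$.

Since $\cL(Q)=\cL(0)+\mu/2$, some $q_1$ with $\cL^*(q_1)<\infty$ has
$\E[Qq_1]>0$. The closure is convex, so it contains $tq_1$ for $0<t<1$. Hence
there is $c>0$ such that $\mathcal Q$ contains points $q\ne0$ of arbitrarily
small norm with $\E[Qq]\ge2c\|q\|$. For these,
\begin{align*}
J(b)+\cL^*(q)&\ge\|q\|\big\{2c\|b\|-(1+2c)|\E[Bb]|-\sqrt\zeta\,|\E[Zb]|\big\}
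+\zeta\E r(b)\\
&\ge\|q\|\big\{c\|b\|-C\,\E|b|\big\}+\zeta\E r(b).
\end{align*}
The second line follows by splitting $B$ and $Z$ into bounded parts and parts
of small $L^2$ norm, so $C$ does not depend on $q$. A coercive convex $r$
satisfies $r(x)\ge c_1|x|-C_1$ with $c_1>0$. Fixing $q$ with
$\|q\|\le\zeta c_1/C$ gives $J(b)\ge c\|q\|\|b\|-\text{const}$, as required.

\subsection{General regularizers}

Suppose that, for some $R$, the probability that an RMPLE with $\|\hb\|\le R$
exists does not tend to zero. For $\epsilon>0$ the regularizer
$r(x)+\epsilon x^2$ is coercive. So $J+\zeta\epsilon\|\cdot\|^2$ has a
minimizer $\varphi_\epsilon$, which belongs to the RS solution for that
regularizer. Adding a ridge term cannot increase the norm of a minimizer of
$\PL_n$. Theorem \ref{thm:main}(ii) therefore gives $\|\varphi_\epsilon\|\le R$.

We have $J(\varphi_\epsilon)\le J(b)+\zeta\epsilon\|b\|^2$ for every $b$. So any
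weak limit point of $\varphi_\epsilon$ as $\epsilon\to0$ minimizes $J$. By Lemma
\ref{lem:saddle}, the RS equations for $r$ have a solution. This completes the
proof of Theorem \ref{thm:main}(iii).

\end{document}
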